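# A SHORT PROOF OF THE RATE FOR WAVELET ESTIMATES OF DETECTABLE CHANGE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang (1998) stated a Hausdorff convergence rate for a wavelet threshold estimate of jump and sharp cusp curves in Gaussian noise. His proof takes three estimates of the noiseless wavelet transformation as known and controls the noise through six lemmas. This paper obtains the same rate, with the same threshold and scales, from weaker forms of those estimates. One application of Morrey's inequality replaces the six lemmas. Some condition on the noiseless transformation is needed: two examples show that the theorem is false under its printed hypotheses alone. We also give conditions on the regression function. For uniformly detectable changes and candidate curves away from the image border, the rate holds for jumps with bounded gradient off the curves, and holds up to a logarithmic factor for Hölder cusps with a matching gradient bound.

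KEY WORDS: Edge estimation; Gaussian random field; Hausdorff distance; Jump curve; Morrey's inequality; Sharp cusp curve; Wavelet transformation.

## 1. INTRODUCTION

Let a function $f$ on $[0,1]^2$ be observed through

$$z_i=f(i/n)+\varepsilon_i,\qquad i\in\{1,\dots,n\}^2,\quad n=2^J, \tag{1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$. The object to be recovered is a union $\Gamma$ of compact curves $\theta_1,\dots,\theta_q$ in $(0,1)^2$, off which $f$ is continuously differentiable.

In the terminology of Wang (1998), $f$ has $\alpha$ sharp cusps along $\Gamma$, $0\le\alpha<1$, if at each $x\in\Gamma$,

$$|f(x+re)-f(x)|\ge c|r|^\alpha$$

for small $r$ and for all unit vectors $e$ in some arc of fixed length. Jumps are the case $\alpha=0$.

Korostelev and Tsybakov (1993) developed the minimax theory for jump curves. Müller and Song (1994) introduced a maximin kernel estimate, and Bengs, Eulert, and Holzmann (2019) constructed confidence sets. Henneuse (2024) treated general jump sets with a histogram estimate, whose noise is controlled by a finite union bound. Wavelet methods for jumps and cusps on the line were studied by Wang (1995) and Raimondo (1998).

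Wang (1998) proposed the planar estimate considered here. (References to his numbering follow the manuscript version.) The difficulty in his Theorem 1 is that the noise is maximized over a continuum of positions and orientations, while for jumps the threshold leaves almost no margin. He discretizes the noise field, expands its covariance, and applies a normal comparison inequality on the grid. He then bounds the discretization error by an entropy integral and Gaussian concentration. We know of no other proof.

We avoid these steps. After normalization to unit variance, the noise field $Y$ is independent of its gradient at each point. Morrey's inequality bounds $\max e^{uY}$ by an integral, and the independence makes the expectation of that integral immediate.

Both ingredients are classical. Embedding theorems were applied to sample functions by Ibragimov (1974), and the independence is standard for smooth Gaussian fields (Adler 1981). Similar tail bounds follow from the general theorems of Talagrand (1994) and Piterbarg (1996), which we do not use. The final comparison of signal and threshold follows Wang.

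The scope of the result needs a comment. Wang's proof uses three deterministic estimates, (4)–(6) below, that do not follow from his printed hypotheses. Under those hypotheses alone his conclusion can fail. Our Theorem 1 proves his full conclusion, for every $\alpha$ and every scale he allows, from two conditions implied by (4)–(6). It needs only Lemma A.1. Theorem 2 and its two lemmas are additional, and derive rates from conditions on $f$.

Section 2 sets up the transformation, and Section 3 states the theorems. Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the Appendix.

## 2. WAVELETS

Throughout, $(\phi,\psi)$ is a continuously differentiable Daubechies pair with $N$ vanishing moments. The letters $K$ and $c$ denote positive constants that may vary between occurrences. Put

$$\Psi^h=\phi\otimes\psi,\qquad \Psi^v=\psi\otimes\phi,\qquad \Psi^d=\psi\otimes\psi,$$

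and let $\Psi^{\gamma,\beta}(w)=\Psi^\gamma(U_\beta w)$, where $U_\beta$ is rotation by $\beta$. These functions have integral zero and unit $L_2$ norm, and vanish outside a disc $B(0,\rho)$.

The transformations of $f$ and of the data are

$$T^{\gamma,\beta}f(s,x)=\frac1s\int\Psi^{\gamma,\beta}\Big(\frac{x-y}{s}\Big)f(y)\,dy,\qquad
T^{\gamma,\beta}Z_n(s,x)=\frac1{n^2s}\sum_i\Psi^{\gamma,\beta}\Big(\frac{x-i/n}{s}\Big)z_i. \tag{2}$$

Both depend only on the *window* $B(x,\rho s)$. Replacing $z_i$ by $\varepsilon_i$ defines $T^{\gamma,\beta}W_n$, and replacing it by $f(i/n)$ defines $T_n^{\gamma,\beta}f$. A symbol without superscripts denotes the maximum absolute value over $\gamma\in\{h,v,d\}$ and $\beta\in[0,\pi/4]$. By the triangle inequality,

$$|TZ_n-T_nf|\le TW_n. \tag{3}$$

Citing the wavelet literature, Wang uses the following estimates, uniformly, at the scale $s=s_n$ of (8) below:

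$$Tf(s,x)\le Ks^2\quad\text{if }\operatorname{dist}(x,\Gamma)>Rs, \tag{4}$$

$$Tf(s,x)\ge cs^{1+\alpha}\quad\text{if }x\in\Gamma, \tag{5}$$

$$T_n^{\gamma,\beta}f(s,x)=T^{\gamma,\beta}f(s,x)\{1+o(1)\}. \tag{6}$$

Here $R$ is a constant. The first two estimates open the proof of his Theorem 1, and the third is his equation (3).

For Theorem 2 only, we need one published property of the wavelets. Let $P_N(y)=\sum_{k<N}\binom{N-1+k}{k}y^k$. Then $|\hat\phi(\omega)|\le K(1+|\omega|)^{-\kappa}$ for every $\kappa<N-\frac12\log_2P_N(3/4)$ (Cohen and Conze 1992; Daubechies 1992, sec. 7.1.2). Continuous differentiability forces $N\ge3$. We have $P_3(3/4)=53/8<8$, and for $N\ge4$,

$$P_N(3/4)\le(3/2)^{N-1}P_N(1/2)=3^{N-1}<2^{2N-3}.$$

So $\kappa=3/2$ is admissible. Since $|\hat\psi(\omega)|\le|\hat\phi(\omega/2)|$,

$$|\hat\phi(\omega)|+|\hat\psi(\omega)|\le K(1+|\omega|)^{-3/2}. \tag{7}$$

## 3. CHANGE CURVE ESTIMATION

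### 3.1 The Threshold Estimate

Wang's scale and threshold are

$$s_n\asymp\{(\log n)^\eta/n\}^{1/(1+\alpha)},\qquad C_n=2\sigma n^{-1}(\log n)^{1/2}. \tag{8}$$

Let $\Theta$ be a class of candidate curves in $[0,1]^2$ that includes $\theta_1,\dots,\theta_q$. A candidate is *retained* if $TZ_n(s_n,x)\ge C_n$ at all its points. The estimate $\hat\Gamma$ is the union of the retained candidates. Its error is the Hausdorff distance

$$L(\hat\Gamma,\Gamma)=\max\Big\{\sup_{x\in\hat\Gamma}\operatorname{dist}(x,\Gamma),\ \sup_{x\in\Gamma}\operatorname{dist}(x,\hat\Gamma)\Big\},$$

which is infinite if $\hat\Gamma$ is empty.

**Theorem 1.** *Let $0\le\alpha<1$ and $\eta>1$. Suppose there are positive constants $K_0$ and $R$ such that the following hold for all large $n$.*

*(A) $T_nf(s_n,x)\le K_0\,n^{-1}(\log n)^{-1/2}$ whenever $x$ lies on a candidate and $\operatorname{dist}(x,\Gamma)>Rs_n$.*

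*(B) Every point of $\Gamma$ is within $Rs_n$ of a candidate along which $T_nf(s_n,\cdot)\ge2C_n$.*

*Then for large $n$, $L(\hat\Gamma,\Gamma)\le Rs_n$ with probability at least $1-K\{\log n/(ns_n)\}^2$. In particular,*

$$L(\hat\Gamma,\Gamma)=O_p(s_n).$$

The theorem covers every case to which Wang's argument applies. Estimates (4) and (6) give (A), because $ns_n^2$ decays like a power of $n$, up to logarithms. Estimates (5) and (6) give (B) with the true curves as the candidates, because $s_n^{1+\alpha}/C_n\to\infty$.

### 3.2 Conditions on the Regression Function

A window that crosses the image border sees the border as a jump. We therefore fix a closed square $Q\subset(0,1)^2$ with $\Gamma$ in its interior.

Say that $f$ satisfies the *two disc condition* if there are $c,\delta,r_0>0$ with the following property. For every $x\in\Gamma$ and $0<r\le r_0$, the disc $B(x,r)$ contains two discs of radius $\delta r$ over which the averages of $f$ differ by at least $cr^\alpha$.

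For $\alpha=0$ this expresses a jump between two sides of the curve. If $f$ is Hölder continuous of order $\alpha>0$, it follows from the sharp cusp inequality, provided that inequality holds uniformly along $\Gamma$. To see this, center the discs at $x$ and $x+re/2$ and take $\delta$ small.

**Theorem 2.** *Assume the following.*

*(a) Any two points of a curve $\theta_j$ are joined by a subarc of length at most $K$ times their distance.*

*(b) All candidates lie in $Q$.*

*(c) Either (5) holds, or $f$ satisfies the two disc condition and $\Theta$ includes all line segments in $Q$.*

*Then:*

*(Jumps) If $\alpha=0$, $\eta>1$, $f$ is bounded, and $|\nabla f|\le K$ off $\Gamma$, then*

$$L(\hat\Gamma,\Gamma)=O_p(s_n).$$

*(Cusps) If $0<\alpha<1$, $\eta>1/2$, $f$ is Hölder continuous of order $\alpha$, and $|\nabla f(x)|\le K\operatorname{dist}(x,\Gamma)^{\alpha-1}$ off $\Gamma$, then*

$$L(\hat\Gamma,\Gamma)=O_p\big(s_n(\log n)^{(\eta-1/2)/(1-\alpha)}\big).$$

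Assumption (a) is Wang's condition on the curves. Example 2 below shows that the cusp rate cannot be replaced by $O_p(s_n)$. However, the total exponent of $\log n$ in that rate tends to $1/(2+2\alpha)$ as $\eta\downarrow1/2$. So under the cusp assumptions, the rate Wang states for any given $\eta>1$ is attained by running his estimate at a slightly finer scale.

## 4. EXAMPLES

The printed hypotheses of Wang's Theorem 1 are (a), the sharp cusp inequality, continuous differentiability of $f$ off $\Gamma$, and continuous differentiability of the wavelets. Both examples satisfy all of them. In each, $\eta>1$, $\Gamma=\{1/3\}\times[1/4,3/4]$, and $\Theta$ consists of the line segments in $Q=[1/8,7/8]^2$.

**Example 1: an undetectable change.** Let $f$ be the indicator of $\Gamma$. No design point lies on $\Gamma$, since $n$ is a power of 2, so the data are pure noise. By (A.3) in the Appendix, $\hat\Gamma$ is empty with probability tending to one. A detectability condition such as (B) is therefore needed.

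**Example 2: a cusp detected too far away.** Let $f(x)=\operatorname{dist}(x,\Gamma)^\alpha$ with $0<\alpha<1$. This function satisfies the cusp assumptions of Theorem 2. Fix $\lambda>\rho$. For large $n$ and $x$ on the segment $\{1/3+\lambda s_n\}\times[1/3,2/3]$,

$$T^{v,0}f(s_n,x)=s_n^{1+\alpha}H(\lambda),\qquad H(\lambda)=\int\psi(w)(\lambda-w)^\alpha\,dw .$$

The first nonzero moment of $\psi$ has order $N$, so the binomial series gives

$$H(\lambda)\sim(-1)^N\binom{\alpha}{N}\lambda^{\alpha-N}\int w^N\psi(w)\,dw\qquad(\lambda\to\infty).$$

Thus $H(\lambda)\ne0$ for every large $\lambda$. For such a $\lambda$, Lemma A.2(i) shows that eventually $T_nf\ge2C_n$ on the segment. By (A.3), the segment is retained with probability tending to one, and then $L(\hat\Gamma,\Gamma)\ge\lambda s_n$. Hence

$$L(\hat\Gamma,\Gamma)/s_n\to\infty\quad\text{in probability}.$$

Both (4) and the stated rate fail for this ordinary cusp, so a condition such as (A) is also needed.

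## 5. CONCLUSIONS AND DISCUSSION

The probabilistic part of Wang's theorem reduces to Morrey's inequality and the normal moment generating function. The proof of Theorem 1 uses $\eta>1$ only through $ns_n/\log n\to\infty$. It covers the whole range $\eta>1$, whereas Wang's bound (A.9), with his choice of grid, requires $\eta>5/4$ when $\alpha=0$.

The argument also applies to the maximin estimate, a candidate that maximizes the minimum of $TZ_n$ along itself. Whenever some candidate is retained, so is this one. Under the assumptions of Theorem 1, all its points therefore lie within $Rs_n$ of $\Gamma$ with probability tending to one.

We do not claim that the logarithmic exponent for cusps in Theorem 2 is optimal.

## APPENDIX: PROOFS

### Proofs of Lemmas

We use Morrey's inequality in the following form. If $g$ is continuously differentiable on the box $D_0=[0,\pi/4]\times[0,1]^2$, then

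$$\max_{D_0}g^4\le K\int_{D_0}\big(g^4+|\nabla g|^4\big). \tag{A.1}$$

Indeed, integration along segments shows that $g(\tau)$ differs from the mean of $g$ by at most $K\int_{D_0}|\nabla g(\tau')|\,|\tau-\tau'|^{-2}d\tau'$ (Gilbarg and Trudinger 1983, lemma 7.16). Hölder's inequality then gives (A.1), since $|\tau|^{-8/3}$ is locally integrable in $\mathbb R^3$.

**Lemma A.1.** *Let $s\le1$ and $u\ge1$, and let $m=ns$ be sufficiently large. Then*

$$P\Big\{\max_{x\in[0,1]^2}TW_n(s,x)>\frac{\sigma}{n}\Big(1+\frac Km\Big)u\Big\}\le Ks^{-2}u^4e^{-u^2/2}.$$

*The constants depend only on $\phi$ and $\psi$.*

*Proof.* Fix $\gamma$, and extend $\xi_i=\varepsilon_i/\sigma$ to an independent standard normal family indexed by $\mathbb Z^2$. For $\tau=(\beta,t)$ in $D=[0,\pi/4]\times[0,1/s]^2$, define $a(\tau)\in\ell^2(\mathbb Z^2)$ by

$$a_i(\tau)=m^{-1}\Psi^{\gamma,\beta}(t-i/m).$$

Each first partial derivative $\partial_ja$ has $O(m^2)$ nonzero entries, all of size $O(1/m)$, so $|\partial_ja|\le K$. Also, $|a|^2$ is a Riemann sum of mesh $1/m$ for a compactly supported Lipschitz function with integral one. Hence $|a|=1+O(1/m)$ uniformly.

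Put $b=a/|a|$ and $Y(\tau)=\langle b(\tau),\xi\rangle$. This is a finite sum, so $Y$ is continuously differentiable. Each $Y(\tau)$ is standard normal. Since $|\partial_jb|\le|\partial_ja|/|a|\le K$, we have $E|\nabla Y(\tau)|^4\le K$. Differentiating $|b|^2=1$ gives $\langle b,\partial_jb\rangle=0$. Thus the jointly normal variables $Y(\tau)$ and $\nabla Y(\tau)$ are independent.

Every point of $D$ lies in a translate of $D_0$ contained in $D$, so (A.1) holds on $D$ with the same constant. Apply it to $g=e^{uY/4}$, take expectations, and use the independence:

$$E\max_De^{uY}\le K\int_DE\big(e^{uY}\big)\,E\big(1+u^4|\nabla Y|^4\big)\,d\tau\le Ks^{-2}u^4e^{u^2/2}.$$

Markov's inequality at level $e^{u^2}$, together with symmetry, gives

$$P\Big(\max_D|Y|>u\Big)\le Ks^{-2}u^4e^{-u^2/2}. \tag{A.2}$$

It remains to remove the added variables. Let $\xi'$ be $\xi$ with the signs reversed outside $\{1,\dots,n\}^2$, and let $Y'=\langle b,\xi'\rangle$. Then $Y'$ has the law of $Y$, and

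$$T^{\gamma,\beta}W_n(s,st)=\frac\sigma n\,|a(\tau)|\,\frac{Y(\tau)+Y'(\tau)}2 .$$

Applying (A.2) to $Y$ and $Y'$, for each of the three values of $\gamma$, proves the lemma. $\square$

The next two lemmas are deterministic and are not used for Theorem 1.

**Lemma A.2.** *Assume (a) and the jump or cusp assumptions of Theorem 2. Write $s=s_n$ and $m=ns$. The following hold uniformly in $x\in Q$ for large $n$.*

*(i) $|T_nf(s,x)-Tf(s,x)|=o(s^{1+\alpha})$.*

*(ii) If the window $B(x,\rho s)$ misses $\Gamma$, then*

$$T_nf(s,x)\le Ks^2\sup_{B(x,\rho s)}|\nabla f|+Kn^{-1}m^{-1/2}.$$

*Proof.* For large $n$ the window lies in the unit square. It meets $O(m^2)$ pixels of side $1/n$.

(i) Compare the sum with the integral pixel by pixel. On a pixel where $f$ oscillates by at most $\Delta$, the integrand $s^{-1}\Psi^{\gamma,\beta}((x-y)/s)f(y)$ oscillates by at most $Ks^{-1}(m^{-1}+\Delta)$. Such pixels contribute a total error $O(n^{-1}+s\Delta)$.

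For cusps, $\Delta=Kn^{-\alpha}$ serves for all pixels, and $s\Delta=Ks^{1+\alpha}m^{-\alpha}$.

For jumps, $\Delta=K/n$ serves for all pixels that miss $\Gamma$. By (a), the part of each $\theta_j$ within $O(s)$ of $x$ lies in an arc of length $O(s)$, which meets $O(m)$ pixels. These contribute $O(mn^{-2}s^{-1})=O(n^{-1})$.

In both cases the error is $o(s^{1+\alpha})$ by (8).

(ii) Write $f=\{f-f(x)\}+f(x)$. The first part contributes at most $Ks^2\sup|\nabla f|$. Since $f$ is bounded, it remains to treat the constant function 1. Poisson summation and $\int\Psi^\gamma=0$ give

$$|T_n^{\gamma,\beta}1(s,x)|\le s\sum_{k\in\mathbb Z^2\setminus\{0\}}\big|\hat\Psi^\gamma(2\pi mU_\beta k)\big|.$$

For $k\neq0$, some coordinate of $w=U_\beta k$ has modulus at least $1/2$. By (7), the corresponding term is at most

$$Km^{-3/2}(1+|w_1|)^{-3/2}(1+|w_2|)^{-3/2}.$$

The number of points of $U_\beta\mathbb Z^2$ in a unit square is bounded uniformly in $\beta$. The right side of the Poisson bound is therefore at most $Ksm^{-3/2}=Kn^{-1}m^{-1/2}$. $\square$

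The last lemma combines rescaling with the idea of Wiener's Tauberian theorem.

**Lemma A.3.** *Let $f$ satisfy the two disc condition. Suppose $f$ is bounded if $\alpha=0$, and Hölder continuous of order $\alpha$ if $0<\alpha<1$. Then there are $R,c'>0$ such that, for all small $s$ and all $x\in\Gamma$,*

$$\max_{|y-x|\le Rs}Tf(s,y)\ge c's^{1+\alpha}.$$

*Proof.* If not, there are $x_k\in\Gamma$ and scales $r_k<k^{-2}$ with $Tf(r_k,y)<r_k^{1+\alpha}/k$ whenever $|y-x_k|\le kr_k$. The functions

$$F_k(w)=r_k^{-\alpha}\{f(x_k+r_kw)-f(x_k)\}$$

are defined on discs that exhaust the plane, and satisfy $|F_k(w)|\le K(1+|w|)^\alpha$. A subsequence converges weak-$*$ in $L_\infty$ on every disc to a function $F$ with the same bound. Along a further subsequence, the centers of the two rescaled discs converge. The averages of $F$ over the limiting discs differ by at least $c$, so $F$ is not constant.

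On the other hand, for all $t\in\mathbb R^2$ and $\beta\in[0,\pi/4]$,

$$(F*\Psi^{d,\beta})(t)=\lim_kr_k^{-1-\alpha}\,T^{d,\beta}f(r_k,x_k+r_kt)=0 .$$

So the tempered distribution $\hat F$ is supported in the set of $\omega$ for which $\hat\Psi^d(U_\beta\omega)=0$ for all $\beta\in[0,\pi/4]$. Since $\hat\psi$ is entire and not identically zero, the zero set of $\hat\Psi^d=\hat\psi\otimes\hat\psi$ is a countable union of lines. It contains no circular arc, so $\hat F$ is supported at the origin. Thus $F$ is a polynomial, and its sublinear growth makes it constant, a contradiction. $\square$

### Proofs of Theorems 1 and 2

Write $s=s_n$, $m=ns$, and $\ell=\log n$.

*Proof of Theorem 1.* By (8), $m\ge c\ell^\eta$, so $m/\ell\to\infty$. In Lemma A.1 take

$$u=2\ell^{1/2}-M\ell^{-1/2},\qquad M=1+K_0/\sigma .$$

For large $n$ we have $(1+K/m)u<u+\ell^{-1/2}$. Also $u^4\le16\ell^2$ and $e^{-u^2/2}\le e^{2M}n^{-2}$. Hence, with probability at least $1-K(\ell/m)^2$,

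$$\max_xTW_n(s,x)<C_n-K_0\,n^{-1}\ell^{-1/2}. \tag{A.3}$$

This bound does not involve $f$.

Suppose that (A.3) holds. By (3) and (A), $TZ_n<C_n$ at every candidate point farther than $Rs$ from $\Gamma$. So all of $\hat\Gamma$ lies within $Rs$ of $\Gamma$. By (3) again, every candidate along which $T_nf\ge2C_n$ is retained. So by (B), all of $\Gamma$ lies within $Rs$ of $\hat\Gamma$. $\square$

*Proof of Theorem 2.* We first verify (B). We claim that each point of $\Gamma$ is within $O(s)$ of a candidate along which $Tf(s,\cdot)\ge cs^{1+\alpha}$. Under (5), the true curves serve. Under the other alternative in (c), take a short segment through the point supplied by Lemma A.3, using the continuity of $Tf(s,\cdot)$. Since $s^{1+\alpha}/C_n\asymp\ell^{\eta-1/2}\to\infty$, Lemma A.2(i) now gives (B) for all large $R$.

For jumps, Lemma A.2(ii) shows that for $x\in Q$ with $\operatorname{dist}(x,\Gamma)>\rho s$,

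$$T_nf(s,x)\le Ks^2+Kn^{-1}m^{-1/2}\le Kn^{-1}\ell^{-1/2}.$$

This is (A), and Theorem 1 applies.

For cusps, choose $\mu$ with $(1+\alpha)^{-1/2}<\mu<1$, and take $u=2\mu\ell^{1/2}$ in Lemma A.1. Since $s^{-2}\ell^2n^{-2\mu^2}\to0$, with probability tending to one,

$$\max_xTW_n(s,x)\le\{\mu+o(1)\}C_n .$$

On this event the candidates in (B) are retained. Now put $\delta_n=Rs\,\ell^{(\eta-1/2)/(1-\alpha)}$. For $x\in Q$ with $\operatorname{dist}(x,\Gamma)>\delta_n$, Lemma A.2(ii) gives

$$T_nf(s,x)\le Ks^2\delta_n^{\alpha-1}+o(C_n)\le\{KR^{\alpha-1}+o(1)\}C_n ,$$

where $K$ does not depend on $R$. Take $R$ so large that $KR^{\alpha-1}<1-\mu$. Then by (3), no retained candidate passes through such an $x$. Hence $L(\hat\Gamma,\Gamma)\le\delta_n$ with probability tending to one. $\square$

## REFERENCES

Adler, R. J. (1981), *The Geometry of Random Fields*, New York: Wiley.

Bengs, V., Eulert, M., and Holzmann, H. (2019), "Asymptotic Confidence Sets for the Jump Curve in Bivariate Regression Problems," *Journal of Multivariate Analysis*, 173, 291–312.

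Cohen, A., and Conze, J.-P. (1992), "Régularité des bases d'ondelettes et mesures ergodiques," *Revista Matemática Iberoamericana*, 8, 351–365.

Daubechies, I. (1992), *Ten Lectures on Wavelets*, Philadelphia: SIAM.

Gilbarg, D., and Trudinger, N. S. (1983), *Elliptic Partial Differential Equations of Second Order* (2nd ed.), Berlin: Springer-Verlag.

Henneuse, H. (2024), "A Geometric Approach for Multivariate Jumps Detection," arXiv:2410.03231.

Ibragimov, I. A. (1974), "Properties of Sample Functions for Stochastic Processes and Embedding Theorems," *Theory of Probability and Its Applications*, 18, 442–453.

Korostelev, A. P., and Tsybakov, A. B. (1993), *Minimax Theory of Image Reconstruction*, New York: Springer-Verlag.

Müller, H. G., and Song, K. S. (1994), "Maximin Estimation of Multidimensional Boundaries," *Journal of Multivariate Analysis*, 50, 265–281.

Piterbarg, V. I. (1996), *Asymptotic Methods in the Theory of Gaussian Processes and Fields*, Providence: American Mathematical Society.

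Raimondo, M. (1998), "Minimax Estimation of Sharp Change Points," *The Annals of Statistics*, 26, 1379–1397.

Talagrand, M. (1994), "Sharper Bounds for Gaussian and Empirical Processes," *The Annals of Probability*, 22, 28–76.

Wang, Y. (1995), "Jump and Sharp Cusp Detection by Wavelets," *Biometrika*, 82, 385–397.

Wang, Y. (1998), "Change Curve Estimation via Wavelets," *Journal of the American Statistical Association*, 93, 163–172. Manuscript title: "Change Curve Estimation by Wavelets."
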